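\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\Qro}{{\mathbb Q}}
\newcommand{\Cov}{{\mathbb C}{\rm ov}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\V}{{\mathcal V}}
\newcommand{\ep}{\epsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\hit}{\operatorname{hit}}

\begin{document}
\title{Exponentially long orbits and noise sensitivity\\ in iterated biased deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{J}, deep sign networks with independent Gaussian weights and biases were proved to be quenched noise sensitive, with a nonzero annealed covariance, within a window of depths.
Here we feed the output of such a network back to its input, so that the same parameters are reused forever and the dynamics is deterministic.
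For $d$ input and output bits and a width that is a sufficiently large power of $d$, we show that the orbits have asymptotically, in total variation, the same structure as those of a uniformly random mapping on $N$ points.
The number $N$ is exponential in $d$ and is an explicit function of the network-dependent output means.
Hence transients and cycles are exponentially long and obey the birthday law, although the network has only polynomially many parameters.
It also follows that quenched noise sensitivity and the value of the annealed covariance persist after any number of iterations.
\end{abstract}

\section{Introduction}

This paper asks what happens to the networks of \cite{JSZ} and \cite{J} when their weights are used more than once.
The main theorem of \cite{J} concerns biased sign networks of width $n$ and depth up to $e^{a\sqrt n}$, for some $a>0$.
It says that they are quenched noise sensitive, and that their annealed covariance comes from the fluctuations of the output mean.
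The proof uses the independence of the layers, which makes the Hamming distance between two inputs a Markov chain.
The same independence forces the network to become constant if the depth is large enough.

If instead one network is applied repeatedly, we get a deterministic map of a finite set.
The behaviour at large depth is then decided by how long its orbits are and how they merge.
For random threshold networks this question goes back to Amari \cite{Am}.
Simulations and annealed approximations predict exponentially long cycles, with the statistics of a uniformly random mapping \cite{GRY,DF,BP}; see also \cite{H}.
Long cycles can be produced by designing the weights \cite{LS}.
For independent Gaussian weights we know of no proof, in any architecture, that a typical orbit is longer than every polynomial in the size of the network.

The difficulty is that the randomness runs out.
The outputs on a few inputs are nearly independent \cite{DGKR}, but this must fail once the number of inputs is much larger than the number of parameters.
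The predicted orbits are exponentially longer than that.
We prove the random mapping prediction for deep biased networks whose hidden layers are polynomially wider than their input.

The model is the following. Fix $c>0$.
Let $n_0=n_{T+1}=d$ and $n_1=\dots=n_T=n$.
Let $\Theta_t$ be $n_t\times n_{t-1}$ matrices with standard Gaussian entries and let $b_t\sim N(0,cn_{t-1}I)$, all independent.
For $\omega=\omega_0\in\X:=\{-1,1\}^d$, put
\[\omega_t=\sign(\Theta_t\omega_{t-1}+b_t),\quad t=1,\ldots,T+1,\qquad F(\omega)=\omega_{T+1}.\]
Thus $F$ maps $\X$ to itself, and its $K$th iterate $F^K$ is a network with tied weights and biases.
We let $d\to\infty$ and assume that
\begin{equation}\label{eq:size}
n\ge d^{4000},\qquad C_1\log n\le T\le e^{n^{1/3}}.
\end{equation}
We have not tried to optimize any exponent.

As in \cite{J}, let $v_c\in(0,1/2)$ be the positive fixed point of $g_c(x)=\frac2\pi\arcsin\sqrt{x/(1+c)}$.
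All that we need about the hidden layers is contained in the next lemma.

\begin{lemma}\label{lem:hidden}
There is $C_1=C_1(c)$ such that under \eqref{eq:size}, with probability tending to $1$, the vectors in layer $T$ of every two distinct inputs differ in a fraction $v_c+O(n^{-0.3})$ of the coordinates.
\end{lemma}

Given a map and distinct points $x^1,\ldots,x^r$, follow the orbit of $x^1$ until it lands on a point already seen, then do the same for $x^2$, and so on.
Let $t_a$ be the time at which orbit $a$ stops, and call the earlier position on which it lands its \emph{target}.
The list of stopping times and targets is the \emph{diagram} of $x^1,\ldots,x^r$.
It describes the union of the $r$ forward orbits up to isomorphism.

Put $\varrho=\cos\pi v_c$ and $m=\operatorname{erf}\big(Y\sqrt{\varrho/(2-2\varrho)}\big)$, where $Y$ is standard Gaussian.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:size}. There are independent copies $m_1,\ldots,m_d$ of $m$, determined by the weights and biases, such that
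$\max_i|m_i-2^{-d}\sum_xF_i(x)|\le d^{-2}$ with probability tending to $1$, and such that with
\[N=\Big\lfloor\prod_{i=1}^d\frac{2}{1+m_i^2}\Big\rfloor\]
the following hold for every fixed $r$, uniformly over distinct $x^1,\ldots,x^r\in\X$.
\begin{itemize}
\item[(i)] {\bf Random mapping law:} The total variation distance between the conditional law of the diagram given $(m_i)$ and the law of the diagram of $r$ distinct points under a uniformly random mapping of an $N$-element set tends to $0$ in probability.

\item[(ii)] {\bf Exponentially long cycles:} Let $\ell$ be the size of the orbit of $x^1$ and $\ell'$ the length of its cycle. Then $\Pro(\ell>s\sqrt N)\to e^{-s^2/2}$ for $s\ge0$, the ratio $\ell'/\ell$ is asymptotically uniform on $[0,1]$, and
\[\frac{\log\ell'}{d}\stackrel{\Pro}{\longrightarrow}\lambda_c:=\frac12\,\E\log\frac{2}{1+m^2}>0.\]
The ranked relative sizes of the basins of attraction converge in law to the Poisson--Dirichlet distribution with parameter $1/2$.

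\item[(iii)] {\bf Noise sensitivity at every depth:} Let $K=K_d\ge1$ be arbitrary. Given $(m_i)$, the vectors $F^K(x^1),\ldots,F^K(x^r)$ are asymptotically, in total variation, independent samples from the product measure with means $m_i$.
Let $f$ be the first coordinate of $F^K$. Let $\Qro=\Qro^{(d)}$ be a law on pairs $(\omega,\eta)$ with $\Qro(\omega=\eta)\to0$ and $\Cov_\Qro(h(\omega),h(\eta))\ge0$ for all Boolean $h$. Then
\[\Cov_\Qro(f(\omega),f(\eta))\stackrel{\Pro}{\longrightarrow}0,\qquad\Cov_{\Pro\times\Qro}(f(\omega),f(\eta))\to1-2v_c.\]
\end{itemize}
\end{theorem}

By (iii), tying the weights prevents the collapse to a constant function.
The gap between quenched and annealed quantities found in \cite{J} also appears in (ii).
Two inputs have the same image with annealed probability about $(1-v_c)^d$, which would suggest the exponent $-\frac12\log(1-v_c)$.
Since $\E m^2=1-2v_c$, Jensen's inequality shows that $\lambda_c$ is strictly larger.

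Theorem \ref{thm:main} is deduced from an invariance principle that does not refer to networks.
Call a Gaussian array $G=(G_i(x))_{x\in\X,\,i\le d}$ \emph{nearly white} if its entries have variance $1$, and all their means and all covariances of distinct entries are at most $\gamma:=d^{-1100}$ in absolute value.
The covariance matrix may have rank polynomial in $d$.
For fixed $x^1,\ldots,x^r$ and $K$, let $\V(F)$ denote the diagram together with the values $F^K(x^1),\ldots,F^K(x^r)$.

\begin{theorem}\label{thm:inv}
Let $G$ be nearly white, let $\xi$ be an array of independent standard Gaussians and let $\mu\in\mathbb R^d$.
Put $F(x)=\sign(\mu+G(x))$ and $F^*(x)=\sign(\mu+\xi(x))$.
Then the laws of $\V(F)$ and $\V(F^*)$ are within total variation distance $C/d$, where $C$ depends only on $r$.
\end{theorem}

In the proof we reveal $G$ at finer and finer resolution and treat the part not yet revealed as independent noise.
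At each resolution the orbit is then a Markov chain.
Its mixing time may be exponentially long, but it meets only polynomially many undecided states in that time.
This makes the law of $\V$ a very smooth function of the next digit of $G$, so the small correlations in that digit have almost no effect.
The main work is to carry the mixing from one resolution to the next.

The closest rigorous results that we know are those of Chen, Jin, Williams and Wu \cite{CJWW} and Lyu and Zhu \cite{LZ}.
They build hash functions with short seeds, level by level, whose orbits find a given collision with probability of nearly the right order.
Our map is given rather than designed, and we obtain the exact limit law.
We borrow several tools.
Pairing small Gaussian covariances with an $\ell^1$ bound on second derivatives is an idea found in \cite{Ch,RT}.
Lemma \ref{lem:list} is a variant of the influence bounds for formulas of bounded width \cite[Chapter 4]{OD}.
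The entropy argument in Lemma \ref{lem:refine} is modelled on \cite{KV}.

The wide hidden layers are essential to our proof.
The one-layer map $x\mapsto\sign(\Theta x)$ studied in \cite{GRY,BP} is not covered, and that case remains open.

\section{Proofs}

Throughout, $d$ is large and constants depend only on $r$ and $c$.
A quantity is \emph{negligible} if it is $O(e^{-ad^2})$ for some constant $a>0$.
It stays negligible when multiplied by $2^{O(d)}$.
The letters $\xi,\zeta,\zeta'$ denote vectors or arrays of independent standard Gaussians.

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Let $D_t$ be the fraction of disagreements in layer $t$ for two distinct inputs, so that $D_0\ge1/d$.
As in \cite{J}, $nD_{t+1}$ is $\mathrm{Bin}(n,g_c(D_t))$ given $D_t$.
By Hoeffding's inequality, $|D_{t+1}-g_c(D_t)|\le n^{-0.3}$ for all pairs and all $t<T$, except with probability $2\cdot4^dTe^{-2n^{0.4}}\to0$.

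By \cite[Lemma 1.1]{J} and its proof, $g_c$ is increasing, lies above the identity on $(0,v_c)$ and below it on $(v_c,1]$, and is strictly concave on $[0,v_c]$.
In particular $0<g_c'(v_c)<1$.
Since $g_c(x)$ is of order $\sqrt x$ near $0$, $D_t$ at least doubles in each layer until it exceeds a small constant.
After boundedly many further layers it is in an interval around $v_c$ on which $g_c$ is a contraction.
After $O(\log n)$ more it is within $O(n^{-0.3})$ of $v_c$, and it stays there.
\end{proof}

For Theorem \ref{thm:inv} we start with two general lemmas.
We write $e=(x,i)$ for the index of an entry, and for a function $f$ of an array we put
\[[f]=\sum_e|\partial_ef|+\sum_{e\ne e'}|\partial_e\partial_{e'}f|.\]
If $|f|,|g|\le1$, then $[fg]\le[f]+[g]+2[f][g]$.

\begin{lemma}\label{lem:gauss}
Let $Z$ be nearly white.
\begin{itemize}
\item[(a)] If $f$ is $C^2$ and bounded, with bounded first and second derivatives, then $|\E f(Z)-\E f(\xi)|\le\gamma\sup[f]$.
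\item[(b)] If $\gamma d^2b^2\le1$, then on $[-d,d]^b$ the density of any $b$ entries of $Z$ is $\exp(O(\gamma d^2b^2))$ times the standard Gaussian density.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z^t=t\,\E Z+\sqrt t\,(Z-\E Z)+\sqrt{1-t}\,\xi$.
Gaussian integration by parts gives
\[\frac{d}{dt}\E f(Z^t)=\sum_e\E Z_e\,\E\partial_ef(Z^t)+\frac12\sum_{e\ne e'}\Cov(Z_e,Z_{e'})\,\E\partial_e\partial_{e'}f(Z^t),\]
which proves (a).
In (b) the covariance matrix is within $b\gamma$ of the identity in operator norm, the mean has length at most $\gamma\sqrt b$, and the argument has length at most $d\sqrt b$.
Insert these bounds in the formula for the density.
\end{proof}

Let $U=(U_\alpha)$ be finitely many independent random variables.
Consider an ordered finite list of events, called \emph{certificates}, of which at least one always holds.
Suppose that each is determined by a specified set of at most $w$ variables, called its support.
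A \emph{decision list of width $w$} is a $[0,1]$-valued function $\Phi(U)$ that depends only on the first certificate that holds and on the variables in its support.
Let $U^\alpha$ be $U$ with $U_\alpha$ resampled, and put $\Delta_\alpha\Phi=\Phi(U)-\Phi(U^\alpha)$.

\begin{lemma}\label{lem:list}
A decision list of width $w$ satisfies
\[\sum_\alpha\Pro(\Delta_\alpha\Phi\ne0)\le2w,\qquad\sum_{\alpha\ne\beta}\Pro(\Delta_\alpha\Delta_\beta\Phi\ne0)\le16w^2.\]
\end{lemma}

\begin{proof}
Let $W(U)$ be the support of the first certificate that holds.
If $\alpha\notin W(U)\cup W(U^\alpha)$, the two first certificates hold in both configurations.
They are then equal, and $\Delta_\alpha\Phi=0$. This gives the first bound.

Suppose that $\Delta_\alpha\Delta_\beta\Phi\ne0$.
Among the four configurations involved, let $A$ be one whose first certificate is earliest, and denote the others by $A^\alpha,A^\beta,A^{\alpha\beta}$.
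Then $W(A)$ contains $\alpha$ or $\beta$, say $\alpha$.
If $\beta\notin W(A)$, then $A$ and $A^\beta$ have the same first certificate and the same value.
Hence $\Phi(A^\alpha)\ne\Phi(A^{\alpha\beta})$, and so $\beta\in W(A^\alpha)\cup W(A^{\alpha\beta})$.
Replacing $A$ by $A^\beta$ if necessary, we have in all cases $\alpha\in W(A)$ and $\beta\in W(A)\cup W(A^\alpha)$.
At most $2w^2$ pairs satisfy this for $A=U$.
By symmetry, the choice of $A$ and the order of $\alpha$ and $\beta$ cost a factor $8$.
\end{proof}

\paragraph{Fields and walks.}
Let $p$ be the law of $\sign(\mu+\zeta)$ and let $\Lambda=\sum_yp(y)^2$.
Then $\Lambda\ge2^{-d}$ and $\max p\le\sqrt\Lambda$.
We use the parameters
\begin{gather*}
M=2d^{22},\quad\kappa=\sqrt{1-M^{-2}},\quad k=d^{17},\quad k'=Mk,\quad\theta=d^{-500},\quad\delta=10^{-6},\\
\ep_j=M^{-j},\quad\ep_\infty=0,\quad\tau_j=d^{-6}M^j,\quad s_j=d^3M^j,\quad L_j=2d^7s_j.
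\end{gather*}
Let $J$ be the largest $j\ge1$ with $L_j\sqrt\Lambda\le d^{-504}$, or $0$ if there is none. Note that $J\le d$.

A \emph{field} is a map $h:\X\to[-\infty,\infty]^d$.
An entry is \emph{open} if it is finite, and a state $x$ is open if $h(x)$ has an open entry.
\emph{Rounding at level $j$} replaces each entry of absolute value greater than $d\ep_j$ by $\pm\infty$, according to its sign.
A path $x_0,\ldots,x_t$ is \emph{allowed} if each $x_{i+1}$ agrees with $\sign h(x_i)$ in the entries that are not open.
The path \emph{uses} the states $x_0,\ldots,x_{t-1}$, and it is \emph{simple} if these are distinct.

The \emph{$j$-walk} in $h$ is the Markov chain that moves from $x$ to $\sign(h(x)+\ep_j\zeta)$, with a new $\zeta$ in each step.
With $j$ understood, let $P_h^t$ be its $t$-step kernel.
Let $S_h^t(x,y)$ be the probability that the walk goes from $x$ to $y$ in $t$ steps along a simple path.
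We call $h$ \emph{$(j,k)$-regular} if
\begin{itemize}
\item[(R1)] every simple allowed path with at most $L_j$ steps uses at most $k$ open states;
\item[(R2)] there is a measure $\nu$ of mass at most $1$ with $\sum_y(S_h^{L_j}(x,y)-\nu(y))_+\le1/10$ for all $x$.
\end{itemize}
We define $(j,k')$-regular in the same way.
The constant field $\mu$ is $(0,k)$-regular, with $\nu=p$.

\paragraph{Tests.}
Fix a state $o$. For $1\le l\le J$ there are two \emph{tests of level $l$}. Both are functions of a field $u$.
\begin{itemize}
\item $A^l(u)$ is the probability that the $l$-walk from $o$, run for $\tau_l$ steps, is not simple or uses a state $x$ with $\min_i|u_i(x)|\le d\ep_l$.
\item Run a main $l$-walk from $o$. Start three independent side walks from its positions at times $s_l,2s_l,3s_l$, and run all walks until time $2L_l$.
A side walk \emph{splits} when it first moves to a different state than the main walk.
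The run succeeds if each side walk splits within $s_l$ steps, and the positions of the main walk and of the side walks after their splits are all distinct.
$B^l(u)$ is the probability of failure.
\end{itemize}
A \emph{test of level $\infty$} is the indicator of an event $\{\V(\sign u)\in E\}$.
For a test $\Psi$ of level $l>j$, put
\[\Psi_j(h)=\E\,\Psi\Big(h+\sqrt{\ep_j^2-\ep_l^2}\;\xi\Big).\]
Then
\begin{equation}\label{eq:mart}
\Psi_j(h)=\E\,\Psi_{j+1}(h+\kappa\ep_j\xi)\qquad\text{if }l>j+1.
\end{equation}

No test needs to continue from a state that has been reached for the second time.
We can therefore compute $\Psi_j(h)$ by \emph{fresh steps}.
A fresh step from $x$ draws new $\xi,\zeta,\zeta'\in\mathbb R^d$, forms the \emph{value} $u=h(x)+\sqrt{\ep_j^2-\ep_l^2}\,\xi$, and moves to $\sign(u+\ep_l\zeta)$.
It is a \emph{split} if the alternative destination $\sign(u+\ep_l\zeta')$ is different.
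The positions in a sequence of fresh steps form a $j$-walk in $h$.

\paragraph{Combs.}
Let $h$ be $(j,k')$-regular, and enlarge $\nu$ to a probability measure.
We now arrange fresh steps so that they depend only locally on independent variables.

A \emph{block} from $x$ consists of $L_j$ fresh steps, except that it is aborted if it is about to use a state for the second time.
In that case its later positions are undefined, apart from its endpoint, which is drawn from the law proportional to $(\nu-S_h^{L_j}(x,\cdot))_+$.
The law of the endpoint of a block is at most $\max(\nu,S_h^{L_j}(x,\cdot))$, so it is within total variation distance $1/10$ of $\nu$.
We can thus couple the blocks from all $x$ so that each ends at one common sample from $\nu$ with probability at least $9/10$.

A \emph{cell} consists of $d^2$ consecutive blocks.
Using $d^2$ independent copies of the coupling, one random variable $U$ determines a cell from every starting state.
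All these cells have the same endpoint, except with probability at most $2^d5^{-d^2}$.
Let $\operatorname{end}(U)$ be the endpoint of the cell from $o$, and let $\pi$ be its law. This law does not depend on $l$.

A \emph{strand} from $x$ is a sequence of cells generated by independent $U_1,U_2,\ldots$, where cell $1$ starts at $x$ and cell $b+1$ starts at $\operatorname{end}(U_b)$.
Up to its first repeated state, a strand of length $2^{O(d)}$ is a sequence of fresh steps, except with negligible probability.

A \emph{comb} is a main strand with a \emph{tooth} attached to each cell.
The tooth starts at the alternative destination of the first split in the cell.
It takes fresh steps until the time at which the cell ends, aborting if it is about to reuse a state.
We count these steps as part of the cell and include their randomness in its variable.
The tooth then continues as a new strand, which starts at $o$ if there was no split or if the tooth aborted.

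Every cell $\alpha$ of a comb is determined by its own variable $U_\alpha$ and those of at most two earlier cells.
By (R1), it takes at most $2d^2k'$ steps from open states.

\begin{lemma}\label{lem:smooth}
Let $h$ be $(j,k')$-regular and let $\Psi$ be a test of level $l>j$.
Then $f(z)=\Psi_j(h+\ep_jz)$ satisfies $[f](0)\le C(d^4k')^2$.
\end{lemma}

\begin{proof}
We read the outcome $\Phi$ of the test from a comb from $o$ if $l<\infty$, and from $r$ independent strands from $x^1,\ldots,x^r$ if $l=\infty$.
This takes $2^{O(d)}$ steps in all.
In each case $\Phi$ is a decision list of bounded width. Below, ``none'' always holds and is placed last.
\begin{itemize}
\item For $A^l$, a certificate is a pair of equal positions, a step whose value has $\min_i|u_i|\le d\ep_l$, or ``none''.
\item For $B^l$, a certificate names, in each of the three periods of length $s_l$, a cell containing a split or ``none''.
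It then names a pair of equal positions in the main strand and the teeth of these cells, or ``none''.
The order is lexicographic, with earlier cells first.
\item For $l=\infty$, the certificates are the possible diagrams, ordered lexicographically by $t_1$, the first target, $t_2$, and so on, followed by ``none''.
A diagram holds if its $r$ equalities between positions hold.
We include in its support the variables that determine the $r$ positions at which it places $F^K(x^1),\ldots,F^K(x^r)$.
\end{itemize}

For an open entry $e=(x,i)$, let $\sigma_\alpha(e)$ be the sum of $\xi_i$ over the steps from $x$ in cell $\alpha$.
Put $\sigma_\alpha(e)=0$ for other entries, and $\sigma=\sum_\alpha\sigma_\alpha$.

Suppose for a moment that each cell of a strand starts where the previous one ended.
Then $\E\Phi=\Psi_j(h)$ exactly, whichever laws are used for the endpoints of aborted blocks.
Keep these laws fixed as $h$ varies, and differentiate the Gaussian densities of the values.
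With $\lambda=\ep_j/\sqrt{\ep_j^2-\ep_l^2}\le2$ we get
\[\partial_ef(0)=\lambda\,\E[\Phi\,\sigma(e)],\qquad\partial_e\partial_{e'}f(0)=\lambda^2\,\E[\Phi\,\sigma(e)\sigma(e')]\quad(e\ne e').\]
Now return to the strands as defined, and replace $\xi_i$ by $\xi_i1\{|\xi_i|\le d\}$ in the definition of $\sigma_\alpha$.
By Cauchy--Schwarz, the right-hand sides change negligibly.

We now have $\sum_e|\sigma_\alpha(e)|\le2d^4k'$.
Moreover, $\sigma_\alpha(e)$ and $\sigma_\alpha(e)\sigma_\alpha(e')$, $e\ne e'$, have mean zero when $U_\alpha$ alone is integrated.
Indeed, the state from which a step is taken is fixed before its $\xi$ is drawn.
Hence $\E[\Phi\sigma_\alpha(e)]=\E[\sigma_\alpha(e)\Delta_\alpha\Phi]$.
If neither of the cells $\alpha,\beta$ depends on the variable of the other, then
\[\E[\Phi\,\sigma_\alpha(e)\sigma_\beta(e')]=\E[\sigma_\alpha(e)\sigma_\beta(e')\,\Delta_\alpha\Delta_\beta\Phi].\]
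If cell $\beta$ depends on $U_\alpha$, the same holds with $\Delta_\beta\Phi$ in place of $\Delta_\alpha\Delta_\beta\Phi$.
For each $\beta$ this happens for at most three $\alpha$, including $\alpha=\beta$.
The remaining case is symmetric.
Sum the absolute values over entries and cells, and apply Lemma \ref{lem:list}.
\end{proof}

The next lemma carries regularity from one level to the next.

\begin{lemma}\label{lem:refine}
Let $j<J$, and let $h$ be $(j,k)$-regular with
\begin{equation}\label{eq:tests}
A_j^{j+1}(h)\le1/100,\qquad B_j^{j+1}(h)\le\theta.
\end{equation}
\begin{itemize}
\item[(a)] If $Z$ is nearly white, then except with negligible probability the rounding of $h+\kappa\ep_jZ$ at level $j+1$ satisfies {\rm(R1)} for $(j+1,k)$.
\item[(b)] Let $u=h+\kappa\ep_j\xi$, $t=L_{j+1}/2$ and $\nu_u=\pi S_u^t$, where $S_u$ refers to the $(j+1)$-walk and $\pi$ to the cells of $h$. With probability $1-O(d^{-2})$,
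\[\sum_y\big(S_u^{2t}(x,y)-\nu_u(y)\big)_+\le4\delta\qquad\text{for all }x.\]
\end{itemize}
\end{lemma}

\begin{proof}
We use the combs of $h$ with $l=j+1$. ``Open'' refers to $h$, and walks are $(j+1)$-walks.

(a) First take $Z=\xi$, so that the field is $u$.
Call a state \emph{marginal} if it remains open after rounding.
Open entries remain open independently, each with probability at most $d/M$.
So given that a state is marginal, the expected number of allowed steps from it is at most $2(1+d/M)^d\le3$.

From any $x$, the orbit of $\sign u$ reaches a marginal state in fewer than $\tau_{j+1}$ steps with probability at most $1/50$.
To see this, note that the walk follows this orbit until it meets a marginal state, except with negligible probability. Represent the walk by a strand.
The first cell contributes at most $d^2k\cdot d^2/M=o(1)$.
The later cells are also those of the strand from $o$, so by \eqref{eq:tests} they contribute at most $1/100+o(1)$.

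A path that violates (R1) begins with $k$ legs.
Each leg follows $\sign u$ to a marginal state and then takes an allowed step.
At most $L_{j+1}/\tau_{j+1}=2d^{16}$ of the legs need $\tau_{j+1}$ or more steps to reach their marginal state.
The path is simple, so its states have independent values.
Summing over the starting state and the set of long legs, the expected number of such initial paths is at most
\[2^d\,2^k\,3^k\,50^{-(k-2d^{16})},\]
which is negligible.

This expectation is a sum of probabilities over simple paths allowed in $h$ with at most $L_{j+1}$ steps.
By (R1) for $h$, each of the events depends on at most $dk'$ entries.
For general $Z$, the event $\max_e|Z_e|>d$ is negligible.
Outside it, Lemma \ref{lem:gauss}(b) shows that each probability at most doubles.

\smallskip
(b) Put $s=s_{j+1}$, which is a multiple of the cell length, and $q=d^7-1$. Thus $t=(q+1)s$.
In a comb from $x$, \emph{stretch} $a$ is the part of the main strand between times $(a-1)s$ and $as$.
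\emph{Branch} $a$ is the tooth of the first cell of this stretch that contains a split, or of its last cell if there is none.
For $a\le q$, \emph{piece} $a$ consists of stretch $a$ and of branch $a$ up to time $t$.
Let $z_a$ be the position of the branch at time $t$, and let $O_a$ be the set of open states used by the piece.
Then $z_a$ has law $\pi$, and $|O_a|\le k'$.

Let $V_a$ collect the variables of the cells in stretch $a$ and of their teeth.
The $V_a$ are independent, and piece $a$ is a function of $V_{a-1}$ and $V_a$.
For $a\ge2$ the stretches and branches do not depend on $x$ and form a stationary sequence.
So \eqref{eq:tests} gives the following.
\begin{itemize}
\item[$(*)$] For each $a\ge2$, except with probability $2\theta$, stretches $a,a+1,a+2$ contain splits, and the positions of the main strand and of these three branches are all distinct during the $3t$ steps from time $(a-1)s$.
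\end{itemize}
Piece $a$ and its translate by $2s$ are independent and have the same law. Hence
\begin{equation}\label{eq:point}
\Pro(y\in O_a)\le\sqrt{2\theta}\qquad\text{for all $y$ and all $a\ge2$}.
\end{equation}

We can build $u$ from a comb, together with a main walk and side walks started at multiples of $s$.
Let $\tilde u$ be a copy of $u$ that is independent of the comb.
Let the main walk follow the main strand. Then, one at a time, let each side walk follow its stretch up to the first split, and its branch afterwards.
When a step is taken from an open state $y$, \emph{declare} $u(y)$ to be the value of that step.
Suspend a walk in any of the following cases: it is about to reuse one of its own states; it is about to use an open state that was declared in another step; or it is a side walk that has not split in its stretch.
If the main walk is suspended, suspend all walks.
Finally put $u=\tilde u$ at the undeclared states, and complete the suspended walks in $u$.
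Every value is fresh when it is declared.
So $u$ and the walks have the correct joint law, up to a negligible error.

\emph{Step 1: typical starting states.}
Let $H_i$ be the expected entropy of $P_u^i(z,\cdot)$, where $z\sim\pi$ is independent of $u$.
Apply the construction to the main strand and branch $2$ between times $s$ and $3s$.
This gives two walks of length $2s$ from a common start with law $\pi$.
By $(*)$, except with probability $O(\theta)$ they end at the positions $z,z'$ of the strand and the branch.
These are independent with law $\pi$, and independent of $\tilde u$.

Up to its first repetition, a walk in $\tilde u$ from $z$ or $z'$ is, on averaging over $\tilde u$, a continuation of the comb.
So by $(*)$ it uses a declared state within $t$ steps with probability $O(\theta)$.
For $i\le t$, replacing $u$ by $\tilde u$ therefore changes $P^i_u(z,\cdot)$ and $P_u^i(z',\cdot)$ by $O(\theta)$ in expected total variation.
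Two laws on $\X$ at total variation distance $\Delta$ have entropies within $O(d\sqrt\Delta)$ of each other.
Concavity of entropy and then Pinsker's inequality give
\begin{align*}
H_{i+2s}&\ge\E\operatorname{Ent}\Big(\tfrac12P^i_{\tilde u}(z,\cdot)+\tfrac12P^i_{\tilde u}(z',\cdot)\Big)-O(d\sqrt\theta)\\
&\ge H_i+\tfrac18\,\E\big\|P^i_{\tilde u}(z,\cdot)-P^i_{\tilde u}(z',\cdot)\big\|_1^2-O(d\sqrt\theta).
\end{align*}
Here $0\le H_i\le d$, and the norm is nonincreasing in $i$.
Summing over the multiples $i\le t$ of $2s$, we find that the expected squared norm at $i=t$ is $O(d^{-6})$.
A walk from $\pi$ is simple except with probability $O(\theta)$, so
\[\mathsf m(u):=\sum_z\pi(z)\,\|S_u^t(z,\cdot)-\nu_u\|_1\quad\text{satisfies}\quad\E\,\mathsf m(u)=O(d^{-3}).\]

\emph{Step 2: a stable event.}
Stop the walk in $u$ from $z$ at its first repetition or after $t$ steps.
Let $\hit_u(z,O)$ be the probability that it uses a state in $O$. Put
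\[\mathsf h(u)=\max_y\sum_z\pi(z)\hit_u(z,\{y\}),\qquad\mathsf b(u)=\max_{a,a'\ge2,\ |a-a'|\le1}\E\hit_u(z_a,O_{a'}),\]
where the last expectation is over a comb independent of $u$.
The square of $\mathsf h(u)$ is at most the probability that two independent stopped walks from $\pi$ share a state.
By $(*)$, applied to the continuations from $z$ and $z'$ in Step 1, $\E\,\mathsf h(u)^2=O(\theta)$.
Likewise $\E\,\mathsf b(u)=O(q\theta)$.
Hence the event
\[\mathcal G=\{\mathsf m(u)\le1/d,\ \ \mathsf h(u)\le d^{-200},\ \ \mathsf b(u)\le d^{-200}\},\]
which does not depend on $x$, has probability $1-O(d^{-2})$.

Now fix $x$ and apply the construction to all $q$ pieces.
At most $qk'\le2d^{46}$ states are declared.
On $\mathcal G$, the stopped walks from $\pi$ in $u$ and in $\tilde u$ can thus be coupled to agree except with probability $2d^{-154}$.
So $\mathcal G$ implies
\begin{equation}\label{eq:stable}
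\mathsf m(\tilde u)\le2/d,\qquad\mathsf h(\tilde u)\le d^{-150},\qquad\mathsf b(\tilde u)\le d^{-150}.
\end{equation}

\emph{Step 3: most side walks are mixed.}
Condition on a $\tilde u$ that satisfies \eqref{eq:stable}. This does not change the law of the comb.
Call piece $a$ \emph{faulty} if its stretch has no split, if two of its positions coincide, or if $\|S^t_{\tilde u}(z_a,\cdot)-\nu_{\tilde u}\|_1>d^{-1/2}$.
For $a\ge2$ this has probability at most $2\theta+2d^{-1/2}$.
Say that $a$ and $a'$ \emph{conflict} if $a\ne a'$ and $O_a\cap O_{a'}\ne\emptyset$, or if
\[\hit_{\tilde u}(z_a,O_{a'})+\hit_{\tilde u}(z_{a'},O_a)>d^{-8}.\]
For $a,a'\ge2$ with $|a-a'|\le1$, a conflict has probability at most $d^{-100}$, by $(*)$ and the bound on $\mathsf b(\tilde u)$.

For $a\ge2$ and $|a-a'|\ge2$, the two pieces are independent, and the same bound holds conditionally on piece $a'$.
Indeed, by \eqref{eq:point} the sets intersect with probability at most $k'\sqrt{2\theta}$.
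The first hitting probability has mean at most $k'\mathsf h(\tilde u)$.
The second has mean at most $k'\sqrt{2\theta}$, since a stopped walk uses at most $k'$ open states.

For $a\ge3$, let $E_a$ be the event that piece $a$ is faulty or conflicts with some $a'\le a$.
Let $E_a'$ be the event that it conflicts with some $a'>a$.
The event $E_a$ is determined by $(V_i)_{i\le a}$ and has probability at most $3d^{-1/2}$ given $(V_i)_{i\le a-3}$.
The event $E_a'$ is determined by $(V_i)_{i\ge a-1}$ and satisfies the same bound given $(V_i)_{i\ge a+2}$.
For each family and each residue of $a$ modulo $3$, the number of events that occur is therefore dominated by $\mathrm{Bin}(q,3d^{-1/2})$.
So, except with negligible probability, all but $\delta q$ pieces are neither faulty nor in any conflict.

Let $a$ be such a piece, and suppose that the main walk is simple.
Then side walk $a$ is never suspended, so it is at $z_a$ at time $t$.
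The stopped walk from $z_a$ uses a declared state with probability at most $qd^{-8}\le1/d$.
Since also $\|\nu_u-\nu_{\tilde u}\|_1=o(1)$, the point $z_a$ lies in
\[\mathcal M=\{z:\|S^t_u(z,\cdot)-\nu_u\|_1\le\delta\}.\]
We have shown that the following event is negligible: $\mathcal G$ holds, the main walk is simple, and more than $\delta q$ side walks are outside $\mathcal M$ at time $t$.

\emph{Step 4: all starting states.}
Let $X$ be the main walk, and put
\[\rho_a=P_u^{\,t-(a-1)s}\big(X_{(a-1)s},\X\setminus\mathcal M\big).\]
Given $u$ and $X$, the side walks are independent, and walk $a$ ends outside $\mathcal M$ with probability $\rho_a$.
If all $\rho_a>2\delta$, more than $\delta q$ of them do so with probability at least $1/2$.
Apply Step 3, Markov's inequality and a union bound over $x$.
On $\mathcal G$, apart from a negligible event, we get
\[\Pro_x(X\text{ is simple and all }\rho_a>2\delta\mid u)\le\delta\qquad\text{for every }x.\]
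The Markov property at the first $a$ with $\rho_a\le2\delta$ now gives $S_u^t(x,\X\setminus\mathcal M)\le3\delta$.
Since $S_u^{2t}\le S_u^tS_u^t$ entrywise, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
We first bound the tests at level $0$, for $1\le l\le J$.
In the constant field $\mu$ the fresh steps are i.i.d.
A step has $\min_i|u_i|\le d\ep_l$ with probability at most $d^2\ep_l$.
A repetition within $\tau_l$ steps has probability $O(\tau_l\sqrt\Lambda)$.

Since $\Lambda\le1/2$, some coordinate takes each sign with probability at least $1/(4d)$, and then $e^{-\mu_i^2/2}\ge1/(4d)$.
So a step is a split with probability between $\ep_l/(Cd)$ and $1/2$, and $s_l$ steps contain no split with negligible probability.
Condition on the three split times in the test $B^l$. Different steps remain independent.
Apart from $o$ and the six destinations of these splits, each position has law at most $2p$.
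Each of the six has atoms of size at most $2d\max p$, by a union bound over the coordinate that splits.
So two positions coincide with probability $O(L_l^2\Lambda+dL_l\sqrt\Lambda)$.
Altogether,
\begin{equation}\label{eq:zero}
A^l_0(\mu)=O(d^{-4}),\qquad B_0^l(\mu)=O(d^{-503}).
\end{equation}

Next we turn Lemma \ref{lem:refine}(b) into a smooth cutoff.
Let $h$ be as in that lemma and put $u=h+\kappa\ep_jz$.
Let $\Gamma_x(z)$ be the sum in part (b), and let
\[D_x(z)=\sum_y\psi\big(S_u^{2t}(x,y),\nu_u(y)\big),\qquad\psi(a,b)=\frac{(a-b)_+^3}{(a+b)^2}.\]
We omit the terms with $a+b=0$; which terms these are does not depend on $z$.
By H\"older's inequality, $\Gamma_x^3/4\le D_x\le\Gamma_x$.
Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and put
\[\chi(z)=\phi(\Sigma(z)),\qquad\Sigma(z)=\sum_x\big(D_x(z)/(16\delta)\big)^d.\]
If all $\Gamma_x\le4\delta$, then $\chi=1$.
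If $\Sigma<1$, then all $\Gamma_x\le0.04$, so that $u$ is $(j+1,k')$-regular.

To bound $[\chi]$, stop the $(j+1)$-walk from $x$ at its first repetition or after $2t$ steps.
Let $R$ be $M$ times the sum of $|\zeta_i|$ over the open entries of the states that it uses.
Then $\E R^2\le(Mdk')^2$.
Let $I_y$ be the indicator that the walk is simple and ends at $y$.
Differentiating Gaussian densities gives
\[\sum_e|\partial_eS_u^{2t}(x,y)|\le\E[RI_y],\qquad\sum_{e\ne e'}|\partial_e\partial_{e'}S_u^{2t}(x,y)|\le\E[R^2I_y],\]
and $\E[RI_y]^2\le S_u^{2t}(x,y)\,\E[R^2I_y]$.
The same bounds hold for $\nu_u$.
The first derivatives of $\psi$ are bounded, and its second derivatives are $O(1/(a+b))$.
Hence the two sums in $[D_x]$ are $O(Mdk')$ and $O((Mdk')^2)$.
Where $\Sigma\le1$ we have $\sum_x(D_x/(16\delta))^{d-2}\le8$, as one sees by treating separately the terms with $D_x\le8\delta$.
The chain rule now gives $[\chi]=O(d^2(Mdk')^2)=O(d^{126})$.

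Let $\Psi$ be a test of level $l>j+1$.
Where $\Sigma<1$, Lemma \ref{lem:smooth} gives $[\Psi_{j+1}(u)]=O(M^2(d^4k')^2)=O(d^{130})$ as a function of $z$.
Elsewhere $\chi$ and its derivatives vanish.
Thus $[\chi\,\Psi_{j+1}(u)]=O(d^{256})$ everywhere.
By Lemma \ref{lem:gauss}(a), Lemma \ref{lem:refine}(b) and \eqref{eq:mart}, every nearly white $Z$ satisfies
\begin{equation}\label{eq:swap}
\E\chi(Z)\ge1-O(d^{-2}),\qquad\E\big[\chi(Z)\,\Psi_{j+1}(h+\kappa\ep_jZ)\big]\le\Psi_j(h)+O(d^{-844}).
\end{equation}
Rounding at level $j+1$ changes $\Psi_{j+1}$ and the kernel $S^{L_{j+1}}$ only negligibly.
Indeed, it has no effect unless one of the $2^{O(d)}$ Gaussians in the steps exceeds $d/2$ in absolute value.

We now reveal $G$. Write $G=\kappa\sum_{j\ge0}\ep_jZ_j$, where the $Z_j$ are independent Gaussian arrays with the covariance of $G$ and with mean $\E G/(\kappa\sum_i\ep_i)$.
They are nearly white.
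Let $h_0=\mu$, and let $h_{j+1}$ be the rounding of $h_j+\kappa\ep_jZ_j$ at level $j+1$.
The tail $\kappa\sum_{i\ge j}\ep_iZ_i$ has the law of $\ep_jG$.
So, except with negligible probability, every rounded entry has the correct final sign, and
\begin{equation}\label{eq:final}
F=\sign(h_J+\ep_JG'),
\end{equation}
where $G'$ is a copy of $G$ independent of $h_J$.

Let $\mathcal E_0$ be the sure event. For $j<J$, let $\mathcal E_{j+1}$ be the event that
\begin{itemize}
\item $\mathcal E_j$ holds and $h_j$ satisfies \eqref{eq:tests};
\item an independent uniform variable on $[0,1]$ is less than $\chi(Z_j)$, with $\chi$ formed from $h_j$;
\item $h_{j+1}$ satisfies (R1) for $(j+1,k)$.
\end{itemize}
On $\mathcal E_j$, the field $h_j$ is $(j,k)$-regular.
By \eqref{eq:swap} and induction, every test $\Psi$ of level $l>j$ satisfies
\begin{equation}\label{eq:super}
\E[1_{\mathcal E_j}\Psi_j(h_j)]\le\Psi_0(\mu)+jd^{-800}.
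\end{equation}
By \eqref{eq:zero}, \eqref{eq:super} and Markov's inequality, the probability that $\mathcal E_j$ holds while \eqref{eq:tests} fails is $O(d^{-3})$.
Together with \eqref{eq:swap} and Lemma \ref{lem:refine}(a), this gives $\Pro(\mathcal E_j\setminus\mathcal E_{j+1})=O(d^{-2})$.
Hence $\Pro(\mathcal E_J)=1-O(1/d)$.

Finally put $\ell_0=\lceil d/\sqrt\Lambda\rceil$.
The number of equal pairs among $\ell_0$ samples from $p$ has mean $\binom{\ell_0}2\Lambda$ and variance at most $\ell_0^2\Lambda+\ell_0^3\Lambda^{3/2}$.
By Chebyshev's inequality, $F^*$ has all $t_a\le\ell_0$ with probability $1-O(1/d)$.
Given a set $E$, let $\Psi$ be the indicator that $\V\in E$ and all $t_a\le\ell_0$.
Applying \eqref{eq:super} to the test $1-\Psi$, we obtain
\[\E[1_{\mathcal E_J}\Psi_J(h_J)]\ge\Pro(\V(F^*)\in E)-O(1/d).\]
Given $h_J$, partition the event $\Psi=1$ according to the $r$ paths that are followed.
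By the choice of $J$ we have $\ell_0/L_J=O(d^{527})$.
So on $\mathcal E_J$, by (R1), each part is an event about $O(d^{545})$ open entries.
By Lemma \ref{lem:gauss}(b) and \eqref{eq:final},
\[\Pro(\V(F)\in E)\ge\E[1_{\mathcal E_J}\Psi_J(h_J)]-O(1/d)\ge\Pro(\V(F^*)\in E)-O(1/d).\]
Since $E$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We can write $F_i(x)=\sign(w_i\cdot\varphi(x))$.
Here the $w_i$ are independent standard Gaussian vectors in $\mathbb R^{n+1}$, and $\varphi(x)$ is the unit vector proportional to $(\omega_T,\sqrt{cn})$ for the input $x$.
The fixed point equation gives $1-2v_c/(1+c)=\varrho$.
So on the event of Lemma \ref{lem:hidden}, $\varphi(x)\cdot\varphi(x')=\varrho+O(d^{-1200})$ for all $x\ne x'$.

Let $\bar\varphi$ be the unit vector proportional to $\sum_x\varphi(x)$.
Write $\varphi(x)=a_x\bar\varphi+b_x\varphi^\perp(x)$, where $b_x\ge0$ and $\varphi^\perp(x)$ is a unit vector orthogonal to $\bar\varphi$.
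Up to errors $O(d^{-1200})$, we have $a_x=\sqrt\varrho$, $b_x=\sqrt{1-\varrho}$, and $\varphi^\perp(x)\cdot\varphi^\perp(x')=0$ for $x\ne x'$.
Put
\[\mu_i=\sqrt{\varrho/(1-\varrho)}\;w_i\cdot\bar\varphi,\qquad m_i=\operatorname{erf}(\mu_i/\sqrt2),\qquad G_i(x)=\frac{w_i\cdot\varphi(x)}{b_x}-\mu_i.\]
The $m_i$ are independent copies of $m$.
Condition on the hidden layers and on $\mu$.
With probability tending to $1$ we have $\max_i|\mu_i|\le d$, and $G$ is then nearly white.
Lemma \ref{lem:gauss}(b) with $b=2$ and Chebyshev's inequality give the claim about the output means.

By Theorem \ref{thm:inv}, we may replace $F$ by the mapping $F^*$ whose values are i.i.d.\ with law $p$.
Here $p$ is the product measure with means $m_i$, and $N=\lfloor1/\Lambda\rfloor$.
By the law of large numbers, $d^{-1}\log N\to2\lambda_c$ and $\max p/\sqrt\Lambda\to0$ in probability.
When $\max p/\sqrt\Lambda\to0$, any $\ell$ independent samples from $p$ are distinct with probability $e^{-\ell^2\Lambda/2}+o(1)$, uniformly in $\ell$ \cite{CP}.

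Call a diagram \emph{generic} if its $r$ targets are distinct and none is a starting point.
Consider a generic diagram with $\ell=O(\sqrt N)$ vertices.
Its probability is $\Lambda^r$ times the probability that $\ell-2r$ samples from $p$, $r$ samples from $p^2/\Lambda$ and the starting points are all distinct.
Since $\ell\max p\to0$ and $\max p^2/\Lambda\to0$, this equals
\begin{equation}\label{eq:diagram}
(1+o(1))\,N^{-r}e^{-\ell^2/(2N)}.
\end{equation}
The same formula holds for a uniform mapping on $N$ points.
For that mapping $\ell/\sqrt N$ is tight, and the diagram is generic with probability tending to $1$.
This proves (i).

For a uniform mapping on $N$ points, $\Pro(\ell>s\sqrt N)\to e^{-s^2/2}$, and $\ell'$ is uniform on $\{1,\ldots,\ell\}$ given $\ell$.
Its ranked relative component sizes converge to the Poisson--Dirichlet law with parameter $1/2$.
Moreover, ranked relative sizes converge if and only if, for each $r$, the partition induced on $r$ uniform points converges.
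For the last two facts see \cite[Section 11]{Al}.
This partition is a function of the diagram, so (ii) follows from (i).

For (iii), we claim that with probability tending to $1$, uniformly in $K$, the vertices reached at time $K$ from $x^1,\ldots,x^r$ are distinct and none is a target.
Fix $a$ and an integer $I$.
For $0\le i<I$, insert $i$ new vertices in the first edge of orbit $a$.
For each $i$ this is an injective map on generic diagrams, and by \eqref{eq:diagram} it changes probabilities by a factor $1+o(1)$.
After the insertion, orbit $a$ is at time $K$ either at a new vertex or where it was at time $K-i$. The other orbits are unaffected.
With probability tending to $1$ the cycles of the diagram have length at least $I$.
Then at most $2r$ values of $i$ put orbit $a$ at a target or at the position of another orbit.
So the claim fails for $a$ with probability at most $2r/I+o(1)$, and $I$ is arbitrary.

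Prescribing distinct labels $y_1,\ldots,y_r$, other than the starting points, at these $r$ vertices multiplies \eqref{eq:diagram} by $(1+o(1))\prod_ap(y_a)$.
This proves the first statement in (iii).
In particular $\E f(x)\to0$ and, uniformly over $x\ne x'$,
\[\E[f(x)f(x')]\to\E m^2=\frac2\pi\arcsin\varrho=1-2v_c.\]
This gives the annealed covariance.

We finish as in \cite{J}.
The mean of $\Cov_\Qro(f(\omega),f(\eta))$ is the average of $\E[f(x)f(x')]$ under $\Qro$, minus its average under the product of the marginals of $\Qro$.
The first average tends to $1-2v_c$.
The second is at least $1-2v_c-o(1)$, since the diagonal terms equal $1$.
The quenched covariance is nonnegative by assumption, so it tends to $0$ in probability by Markov's inequality.
\end{proof}

\end{document}
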